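# The price of covariate-specific partitions for inference on subgroup effects

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Recent subgroup regression models give every covariate its own unknown partition. We determine how many such partitions can be present before root-$n$ inference on a single coefficient becomes impossible. We consider $p=o(n)$ independent Gaussian covariates and Gaussian errors. Each coefficient takes two bounded values, separated by an $s$-smooth graph in the space of $r\ge2$ uniform threshold variables. When the gap between the two values is of constant order, the minimax rate for a subgroup effect, and also for a homogeneous effect, is
$$n^{-1/2}+(p/n)^{(s+r-1)/(2r-2)},$$
with no logarithmic factor. The oracle limit law is uniformly attainable if and only if $p=o(n^{s/(s+r-1)})$. In contrast, $p=o(n)$ suffices to recover any one partition consistently, and it suffices for oracle inference when the partition is shared. The lower bound holds even if the covariate of interest is randomized and both its own partition and the union of all boundaries are known. For polynomially growing gaps, the rate exponent is discontinuous at the threshold. The matching estimator needs only moment conditions in place of normality, but it uses exhaustive search and knowledge of the smoothness and gap.

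**KEY WORDS:** Fisher information; Minimax lower bound; Oracle property; Random permutation; Subgroup identification.

## 1. Introduction

A subgroup analysis usually ends with an estimate and a standard error for the effect in each subgroup. These are often computed as though the subgroups had been known in advance. The usual justification is an oracle property, which says that learning the subgroups has no first-order effect on inference.

One line of work studies a single partition shared by all heterogeneous coefficients. Li et al. (2021) treat linear boundaries. Lee and Wang (2023) allow a nonparametric boundary and obtain root-$n$ normality by discarding subjects close to its estimate. A second line gives the optimal rate for the boundary itself, which is $n^{-s/(s+r-1)}$ for an $s$-smooth surface in $r$ dimensions (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995).

Chen, Chen, Guo and Li, hereafter Chen et al., let each of a growing number $p$ of coefficients have its own partition with nonlinear boundaries. Their theory places the oracle estimator among the local minimizers of a nearest-neighbour fusion criterion, and transfers the oracle limit law to that minimizer. For boundedly many subgroups of comparable size per covariate, the dimension and group-size conditions of their Theorem 1 amount to $p\log n=o(n)$. They leave open how to account for the uncertainty of subgroup detection.

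The existence of a good local minimizer does not tell us whether the data can single it out. Familiar lower bounds for a coefficient under a complex nuisance do not settle this either. The slower-than-root-$n$ bounds of Robins et al. (2009), Cai and Guo (2017), and Hu and Simchi-Levi (2026) exploit an unknown dependence between the covariate of interest and the other covariates. Randomization removes that dependence.

Closer to our problem is dense linear regression, where unrecovered coefficients act as additional noise. This is understood for independent coefficients and proportional dimensions (Reeves and Pfister, 2019). In subgroup regression the unknowns are dependent binary memberships, and one response can carry a diverging amount of information about them.

In this paper we find the limit for all estimators in a two-block version of the model of Chen et al. Under the design conditions of Section 2, our contributions are as follows.

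(a) We prove matching upper and lower bounds for one coefficient. To our knowledge, these are the first such bounds with a growing number of unknown partitions.

(b) We give a necessary and sufficient condition for the oracle property. For fixed gaps it is polynomially stronger than $p=o(n)$.

(c) We show that, beyond the threshold, polynomially larger gaps make inference harder.

(d) We develop a lower-bound argument that loses no logarithm. It combines a Fisher information inequality for random projections with a count of permutations by their crossings.

Section 2 defines the model, Section 3 describes the estimator, and Section 4 states the results. Section 5 constructs the least favourable family, and Section 6 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Data and Model

We observe $n$ independent copies of $(Y,X,Z_1,\ldots,Z_p,U)$, where
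$$Y=X\beta+\sum_{g=1}^pZ_g\alpha_g(U)+\epsilon,\qquad \alpha_g(u)=\sum_{m=1}^2\theta_{gm}I(u\in\mathcal U_{gm}).\tag{1}$$
Fix $r\ge2$, $s>0$ and $L\ge4$. Put $d=r-1$ and $\rho=d/s$, and write $u=(v,t)\in[0,1]^d\times[0,1]$.

Let $s_0$ be the largest integer strictly below $s$. For $f:[0,1]^d\to\mathbb R$, the Hölder norm $\|f\|_s$ is the largest supremum norm of a partial derivative of order $0,\ldots,s_0$, plus the largest $(s-s_0)$-Hölder constant of a derivative of order $s_0$.

For a gap $b=b_n>0$, the parameter space $\Theta_n$ is defined by three requirements on every $g$:

* $|\beta|,|\theta_{g1}|,|\theta_{g2}|\le Lb$ and $\theta_{g2}-\theta_{g1}\ge b$.
* The blocks $\mathcal U_{g1},\mathcal U_{g2}$ are, in either order, $\{t\le f_g(v)\}$ and $\{t>f_g(v)\}$, where $\|f_g\|_s\le L$.
* Each block has volume at least $1/32$.

The results are expressed through
$$x_n=(p/n)^{1/\rho},\qquad k_n=px_n,\qquad R_n=\left(\frac{1+b^2k_n}{n}\right)^{1/2}.\tag{2}$$
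Informally, describing $p$ boundaries to accuracy $\delta$ takes about $p\delta^{-\rho}$ parameters, which equals $n$ at $\delta=x_n$. When the boundaries are spread over the cube, a typical subject is within distance $x_n$ of about $k_n$ of them.

We use the following conditions, where $A>0$ is any fixed constant.

**(C1)** The variables $U,X,Z_1,\ldots,Z_p,\epsilon$ are independent, and $U$ is uniform on $[0,1]^r$. The covariates $X,Z_g$ have mean 0, variance 1 and fourth moment at most $L$. The error has a fixed law with mean 0 and variance 1.

**(C2)** $1\le p=o(n)$, $nb^2\to\infty$ and $b\le n^A$.

**(C3)** $X,Z_1,\ldots,Z_p$ and $\epsilon$ are standard normal.

**(C4)** $b\le(2+k_n)^A$.

Only the lower bound uses (C3) and (C4). For a suitable $A$, condition (C4) holds for every bounded gap. It also holds for every polynomial gap when $k_n$ grows polynomially.

The target $\vartheta$ is either $\beta$ or one subgroup effect, which we label $\theta_{1m}$. Write $Z_0=X$ and $\alpha_0\equiv\beta$, and let $*\in\{0,1\}$ index the target's covariate. Let $\mathcal U$ be the target's block, with $\mathcal U=[0,1]^r$ for $\beta$, and let $\omega$ be its volume. An estimator has the *oracle property* if
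$$(n\omega)^{1/2}(\widehat\vartheta-\vartheta)\to_DN(0,1)\tag{3}$$
along every sequence of parameters in $\Theta_n$.

This standardization is equivalent to the one used by Chen et al. To see this, let $H$ be the target's column in the true design matrix, and let $P$ project onto the other $2p$ columns. The oracle least-squares variance is $\|H-PH\|^{-2}$. Under (C1)–(C2), $\|H\|^2=n\omega+o_p(n)$ and $E\|PH\|^2\le2p=o(n)$.

A sequence is the *minimax rate* if some estimator has error of that order in probability along every parameter sequence, and no estimator has error of smaller order along every parameter sequence. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r,s,L,A$.

## 3. Methodology

The estimator serves to show that the lower bound is sharp. The first $n_1$ subjects form a pilot sample. The other $n_2=n-n_1$ are used in the last step.

### 3.1 *Recovering the interior of the target block*

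For $\vartheta=\beta$, set $\widehat{\mathcal U}=[0,1]^r$. Otherwise take an integer $J\ge100$. Divide $[0,1]^d$ into congruent cubes so small that every $f$ with $\|f\|_s\le L$ oscillates by less than $1/J$ on each. Cut the column over each cube into $J$ boxes of equal height, and let $K_J$ be the total number of boxes.

For each box $Q$, compute
$$\widehat a_Q=\frac{K_J}{n_1}\sum_{i\le n_1}I(U_i\in Q)Z_{1i}Y_i .$$
Give $Q$ label 1 if $\widehat a_Q$ is below the midpoint of the largest and smallest of these values, and label 2 otherwise. Retain $Q$ if it has two boxes above it and two below it, and these five consecutive boxes all have label $m$. Let $\widehat{\mathcal U}$ be the union of the retained boxes. The idea of leaving a margin around the boundary comes from Lee and Wang (2023).

### 3.2 *Fitting the other coefficients*

Margins around all $p$ boundaries may cover the whole cube, so the other partitions must be fitted. For $\delta\le1$, the Hölder ball has a supremum-norm $\delta$-net with log-cardinality at most $C\delta^{-\rho}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

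Take $\tau\ge8$. Let $\mathcal F$ consist of the vectors $(\widetilde\alpha_0,\ldots,\widetilde\alpha_p)$ in which $\widetilde\alpha_0$ is constant and each other component is constant on either side of a graph from the net. All values are taken from a grid on $[-Lb,Lb]$ with mesh $\delta^{1/2}\min(b,\tau)$. Then
$$\log|\mathcal F|\le Cp\{\delta^{-\rho}+\log_+(b/\tau)\}.\tag{4}$$
Let $\widehat\alpha$ minimize over $\mathcal F$ the truncated loss
$$\sum_{i\le n_1}\min\Big[\Big\{Y_i-\sum_{g=0}^pZ_{gi}\widetilde\alpha_g(U_i)\Big\}^2,\ \tau^2\Big].$$
Truncation limits the influence of subjects who are close to unusually many boundaries.

### 3.3 *Post-recovery estimation*

Let $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$ be the score of Huber (1964). Define $\widehat\vartheta$ as any root of
$$\Psi(x)=\frac1{n_2}\sum_{i>n_1}I(U_i\in\widehat{\mathcal U})\,Z_{*i}\,\psi_\tau\Big\{Y_i-\sum_{g\ne *}Z_{gi}\widehat\alpha_g(U_i)-Z_{*i}x\Big\}.$$

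We use two tunings.

* **(R)** $n_1=\lfloor n/2\rfloor$, $\delta=Mx_n$ and $\tau=M(1+b^2k_n)^{1/2}$, where $M$ is a sufficiently large constant.
* **(O)** $n_1=\lceil n/M\rceil$, $\delta=M^{6/\rho}x_n$ and $\tau=M$, where $M\to\infty$ sufficiently slowly.

In both, $J\to\infty$ so slowly that $K_J^2(p+b^{-2})/n_1\to0$. Condition (C2) makes this possible.

## 4. Theoretical properties

We first state the lower bound, which applies to every estimator.

**THEOREM 1:** *Suppose that (C1)–(C4) hold.*

*(1) For every estimator and every $x\in(0,1)$,*
$$\limsup_{n\to\infty}\ \inf_{\Theta_n}\ \mathrm{pr}\big(|\widehat\vartheta-\vartheta|\le xR_n\big)\le Cx^{1/2}.$$

*(2) If $b^2k_n\not\to0$, then no estimator has the oracle property.*

*Both statements hold on subfamilies of $\Theta_n$ on which the target's block, all effect values other than $\vartheta$, and the union of the $p$ boundaries are fixed.*

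**REMARK 1:** If $b^2k_n\to\infty$ under these conditions, every interval of length $O(n^{-1/2})$ has worst-case coverage tending to zero. This is compatible with the oracle estimator being a local minimizer of a fusion criterion. It means that no data-driven choice among local minimizers can have the oracle law throughout $\Theta_n$.

**REMARK 2:** The proof uses only the independence, mean and variance of the target's covariate. That covariate may therefore be a balanced randomized treatment coded as $\pm1$.

The next theorem shows that the bound is attained without assuming normality.

**THEOREM 2:** *Suppose that (C1)–(C2) hold. The following statements hold along every sequence of parameters in $\Theta_n$.*

*(1) Under either tuning, with probability tending to one, $\widehat{\mathcal U}\subset\mathcal U$ and $\mathcal U\setminus\widehat{\mathcal U}$ has volume at most $6/J$.*

*(2) Under tuning (R), $\widehat\vartheta-\vartheta=O_p(R_n)$.*

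*(3) If $k_n\min(1,b^2)\to0$, then under tuning (O),*
$$n^{1/2}(\widehat\vartheta-\vartheta)=\frac1{\omega n^{1/2}}\sum_{i=1}^nI(U_i\in\mathcal U)Z_{*i}\epsilon_i+o_p(1),$$
*and $\widehat\vartheta$ has the oracle property.*

Combining the theorems gives the following. Put $\gamma_0=s/(s+r-1)$.

**COROLLARY 1:** *Suppose that (C1)–(C3) hold.*

*(1) Under (C4), the minimax rate is $R_n$, and the oracle property is attainable if and only if $b^2k_n\to0$. For fixed $b$, the rate is*
$$n^{-1/2}+(p/n)^{(s+r-1)/(2r-2)},$$
*and the oracle property is attainable if and only if $p=o(n^{\gamma_0})$.*

*(2) Let $p=\lfloor n^\gamma\rfloor$ and $b=n^\kappa$, with $0\le\gamma<1$ and $\kappa>-1/2$. The minimax rate is*
$$\begin{cases}n^{-1/2},&\gamma<\gamma_0,\\ n^{-1/2}+n^{\kappa-(1-\gamma)/(2-2\gamma_0)},&\gamma>\gamma_0.\end{cases}$$

**REMARK 3:** For twice differentiable boundaries in five threshold variables, the threshold is $p\asymp n^{1/3}$. For Lipschitz boundaries in the plane, fixed gaps and $p=n^{3/4}$, the best rate is $n^{-1/4}$. In the latter case, membership for any given covariate can still be predicted with vanishing error by Theorem 2(1). Accurate membership prediction therefore does not justify oracle standard errors.

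**REMARK 4:** For $\kappa>0$, the rate exponent jumps from $-1/2$ to $\kappa-1/2$ as $\gamma$ crosses $\gamma_0$. Below the threshold, subjects near an unresolved boundary are rare and can be downweighted. Above it, the boundaries can be arranged so that every subject has many unresolved memberships, each contributing variance of order $b^2$.

**REMARK 5:** The loss is caused by the partitions being covariate-specific. Suppose that (C1)–(C3) hold and all coefficients are known to share one partition. Apply Section 3.1 to both blocks with $n_1=o(n)$. With probability tending to one, the retained non-pilot subjects follow a correctly specified linear model with $2p+1$ coefficients. By the variance calculation after (3), least squares on these subjects has the oracle property for every $p=o(n)$.

## 5. A least favourable family

The construction uses known surfaces that repeatedly merge and separate. The unknown is which surface belongs to which covariate after each separation.

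Let $\chi:\mathbb R^d\to[0,1]$ be infinitely differentiable, equal to one on $[-1/2,1/2]^d$, and compactly supported in $(-1,1)^d$. If $\mathcal Z$ is one of the $2^d$ cosets of $2\mathbb Z^d$ in $\mathbb Z^d$, the bumps $\chi(v/h-\zeta)$, $\zeta\in\mathcal Z$, have disjoint supports. For $h\le1$, any combination of them with coefficients in $[0,1]$ has Hölder norm at most $C_\chi h^{-s}$.

Let $k\ge4$ be a power of two with $k=o(p)$. Set
$$\delta=2^{d+5}k/p,\qquad h=(C_\chi\delta)^{1/s}.$$
For large $n$, $\delta\le1/9$ and $h\le1$. A *base plane* is a function
$$\ell(v)=v_1+l\delta/4\quad\text{or}\quad \ell(v)=1-v_1+l\delta/4,\qquad l\in\mathbb Z,\quad |l|\delta/4\le1/2+\delta .$$
A *bundle* is a pair $(\ell,\mathcal Z)$. There are at most $5\cdot2^{d+1}/\delta=5p/(16k)$ bundles, so each can be given its own $k$ covariates from $Z_2,\ldots,Z_p$.

Number the covariates of a bundle $1,\ldots,k$ and define their boundaries by
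$$f_g(v)=\ell(v)+\delta\sum_{\zeta\in\mathcal Z}\frac{\sigma_\zeta(g)}k\,\chi(v/h-\zeta).\tag{5}$$
The $\sigma_\zeta$ are uniform permutations of $\{1,\ldots,k\}$, independent across bumps and bundles. The union of the graphs does not depend on them.

All remaining covariates, including $Z_1$, have boundary $f\equiv1/2$. The coefficients of $Z_2,\ldots,Z_p$ equal $0$ below their graphs and $b$ above. Starting from $(\beta,\theta_{11},\theta_{12})=(0,-b,b)$, we vary only $\vartheta$, by at most $b$.

Every such parameter lies in $\Theta_n$. The base plane has Hölder norm at most 3, and the perturbation has norm at most 1. Also, $f_g$ is within $3/4$ of $v_1$ or of $1-v_1$, so each block has volume at least $1/32$.

The *cell* of a bump is
$$\{(v,t):0<t-\ell(v)\le\delta\chi(v/h-\zeta)\}.$$
Its *slot* $j\in\{0,\ldots,k-1\}$ is the part where $\{t-\ell(v)\}/\{\delta\chi(v/h-\zeta)\}$ lies in $(j/k,(j+1)/k]$. We need three properties.

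**(P1)** The permutation $\sigma$ of a cell affects no coefficient outside that cell. In slot $j$, the coefficient vector of the bundle is
$$a_j(\sigma)=b\,\big(I\{\sigma(g)\le j\}\big)_{g\le k},\qquad\|a_j(\sigma)\|^2=b^2j .$$

**(P2)** Each slot has volume at most $\delta(2h)^d/k=C_1(k/k_n)^\rho/n$, for a constant $C_1$.

**(P3)** Every $u\in[0,1]^r$ lies in a slot $j_0\in[k/4,k/2)$ of some cell.

Properties (P1) and (P2) follow from (5) and $k_n^\rho=p^{1+\rho}/n$. For (P3), note that $\min(|t-v_1|,|t-1+v_1|)\le1/2$. Some base plane therefore satisfies $t-\ell(v)\in(\delta/4,\delta/2]$, and some $\zeta\in\mathbb Z^d$ satisfies $\chi(v/h-\zeta)=1$.

Permutations are used in order to avoid a logarithmic loss. With a fixed gap, a response in a cell can carry about $\log k$ bits. Independent binary perturbations of the $k$ boundaries would hide only $k$ bits, whereas a permutation hides about $k\log k$. Lemma 4 below shows that the memberships in a central slot stay unresolved when the expected number of subjects in the cell is a small constant times $k$.

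## 6. Discussion

With covariate-specific partitions, recovering a subgroup and making oracle inference on its effect have different sample-size requirements. In our Gaussian model with fixed gaps, $p=o(n)$ suffices for the first, while the second requires $p=o(n^{s/(s+r-1)})$. The lower bound extends to any model containing ours, including models with more blocks, more general boundaries or unspecified error laws.

The upper bound has a narrower scope. It assumes independent centred covariates, uses $s$, $L$ and $b$, and searches an exponentially large set. Whether a polynomial-time adaptive procedure attains $R_n$ remains open. We have also not determined the rate when (C4) fails and $k_n\not\to0$. This includes the line $\gamma=\gamma_0$, $\kappa>0$ in Corollary 1(2).

## Supplementary Materials

### A1. Proof of Theorem 1

Write $\varphi_S$ for the $N(0,S)$ density, $\varphi=\varphi_1$, and $\mathcal J(q)=\int (q')^2/q$.

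Let $z\sim N(0,I_k)$, and let $a,a'\in\mathbb R^k$ satisfy $\|a\|^2=\|a'\|^2\le\Lambda-1$. For independent standard normal errors, the sum and difference of $z^Ta+\epsilon$ and $z^Ta'+\epsilon'$ are independent. Hence
$$E_z\{\varphi(y-z^Ta)\varphi(y'-z^Ta')\}=\varphi_D(y-y')\,\varphi_S\{(y+y')/2\},\tag{6}$$
where
$$D=2+\|a-a'\|^2\le4\Lambda,\qquad S=\tfrac12+\tfrac14\|a+a'\|^2\le\Lambda .$$

#### A1.1 *Fisher information of a random projection*

Reeves (2017) uses two independent copies, as in (6), to bound the relative entropy of Gaussian projections. We need a bound on Fisher information that remains of the right order when the noise is small relative to the signal. The proof below uses a weighted form of the integration by parts behind the square-root inequality of Lions and Villani (1995). It is also related to energy bounds for the smoothness of projected measures (Peres and Schlag, 2000).

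**LEMMA 1:** *Let $\mu$ be a finitely supported law on a sphere about the origin with squared radius at most $\Lambda-1$. Let $a,a'$ be independent draws from $\mu$. Put $\Delta=\|a-a'\|^2$ and $q_z(y)=\int\varphi(y-z^Ta)\,\mu(da)$. Then*
$$E_z\mathcal J(q_z)\le17\Lambda^{1/4}\{E(2+\Delta)^{-5/2}\}^{1/2},\tag{7}$$
$$E_z\mathcal J(q_z)\le1-E\{\Delta(2+\Delta)^{-3/2}\}.\tag{8}$$

*Proof.* Write $q=q_z$, $w(y)=1+y^2/\Lambda$ and $\mathcal Q=\int w(q')^4/q^2$. Since $\int1/w=\pi\Lambda^{1/2}$, the Cauchy–Schwarz inequality gives
$$\mathcal J(q)\le(\pi\Lambda^{1/2}\mathcal Q)^{1/2}.$$

The density $q$ has Gaussian tails and $q'/q$ grows at most linearly, so we may integrate by parts:
$$\mathcal Q=-\int w(q')^3(1/q)'=\int(3wq''+w'q')\frac{(q')^2}q\le\mathcal Q^{1/2}\Big\{\int\frac{(3wq''+w'q')^2}w\Big\}^{1/2}.$$
Because $(w')^2/w\le4/\Lambda$,
$$\mathcal Q\le18\int w(q'')^2+\frac8\Lambda\int(q')^2 .$$

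Average (6) over $a,a'$ to obtain $E_z\{q(y)q(y')\}$. In the coordinates $x=y-y'$ and $\bar y=(y+y')/2$, we have $\partial_y\partial_{y'}=\frac14\partial_{\bar y}^2-\partial_x^2$. Apply this operator once and then twice, and set $x=0$. Using
$$\int w\varphi_S=1+S/\Lambda,\qquad\int w\varphi_S''=2/\Lambda,\qquad\int w\varphi_S^{(4)}=0,$$
we obtain
$$E_z\int(q')^2=\frac{E(D^{-3/2})}{(2\pi)^{1/2}},\qquad E_z\int w(q'')^2=\frac{E\{D^{-3/2}/\Lambda+3(1+S/\Lambda)D^{-5/2}\}}{(2\pi)^{1/2}} .$$
The bounds $D\le4\Lambda$ and $S\le\Lambda$ give $E_z\mathcal Q\le212(2\pi)^{-1/2}E(D^{-5/2})$. Jensen's inequality now yields (7).

For (8), let $y=z^Ta+\epsilon$. Then $E(\epsilon\mid y,z)=-q'(y)/q(y)$, so
$$1-\mathcal J(q)=E\{\mathrm{var}(z^Ta\mid y,z)\mid z\}=\frac12E_{a,a'}\Big[\{z^T(a-a')\}^2\int\frac{\varphi(y-z^Ta)\varphi(y-z^Ta')}{q(y)}\,dy\Big].$$
Since $q\le(2\pi)^{-1/2}$, the integral is at least $(2\pi)^{1/2}\varphi_2\{z^T(a-a')\}$. Finally, for $x\sim N(0,\Delta)$,
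$$E\{x^2\varphi_2(x)\}=2\Delta(2\pi)^{-1/2}(2+\Delta)^{-3/2}.\qquad\square$$

#### A1.2 *The posterior within one cell*

For permutations $\sigma,\sigma'$, define the crossing numbers
$$\nu_j=\#\{g:\sigma(g)\le j<\sigma'(g)\}.$$
They satisfy $\nu_0=\nu_k=0$, $|\nu_j-\nu_{j-1}|\le1$ and $\nu_j\le k/2$. Moreover,
$$\|a_j(\sigma)-a_j(\sigma')\|^2=2b^2\nu_j .$$
Put $F_j=\log\{k/(1+\nu_j)\}\ge0$ and $F=\sum_{j=0}^{k-1}F_j$. Let $E_0$ and $\mathrm{pr}_0$ refer to independent uniform permutations.

The count in the next proof is the classical enumeration of permutations by weighted Motzkin paths; see Guay-Paquet and Petersen (2014, Proposition 4.2).

**LEMMA 2:** $E_0e^F\le(4e)^k$.

*Proof.* By symmetry, take $\sigma$ to be the identity. At step $j$, reveal the pairs $(g,\sigma'(g))$ with both entries at most $j$. Just before this step, $\nu_{j-1}$ earlier positions and $\nu_{j-1}$ earlier values are unmatched. There is one way for $\nu$ to rise, $2\nu_{j-1}+1$ ways for it to stay level, and $\nu_{j-1}^2$ ways for it to fall.

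Pair each fall from height $\nu$ with a rise to height $\nu$, and transfer one factor $\nu$ to that rise. A path with $l$ level steps then arises from at most $2^l\prod_{j<k}(1+\nu_j)$ permutations. The sum of $2^l$ over all step sequences is $4^k$. Thus $E_0e^F\le4^kk^k/k!\le(4e)^k$. $\square$

Lemma 2 counts each slot once. The next lemma handles the random occupancy of the slots.

**LEMMA 3:** *Let $0<\eta\le1$, and let $4\le k\le n$ be a power of two. Suppose that each of at most $n$ independent subjects falls in any given slot with probability at most $\eta^2/(4n)$. Let $N_j$ be the slot counts and $N=\sum_jN_j$. With probability at least $1-e^{-\eta^2k/12}-e^{-k/\log_2^2(2k)}$,*
$$N\le\eta k,\qquad\sum_jN_jF_j\le\eta(2F+3k)\quad\text{for all }\sigma,\sigma'.\tag{9}$$

*Proof.* Both left sides increase with the counts. By coupling, we may therefore assume that there are $n$ subjects and every slot has probability exactly $\eta^2/(4n)$. Chernoff's bound gives $N\le\eta^2k/2$ except with probability $e^{-\eta^2k/12}$. Condition on such a value of $N$. The $N$ slot labels are then independent and uniform.

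Let $B$ range over the $2k-1$ dyadic intervals of $\{0,\ldots,k-1\}$. Put $N(B)=\sum_{j\in B}N_j$ and
$$\mathcal E=\sum_B\{N(B)-\eta|B|\}_+ .$$
The mean and variance of $N(B)$ are at most $\eta^2|B|/2$. Apply $(x-y)_+\le x^2/(4y)$ with $x=N(B)-EN(B)$ and $y=\eta|B|/2$. Each summand then has mean at most $\eta/4$, so $E\mathcal E\le\eta k/2$.

Moving one subject changes $\mathcal E$ by at most $\log_2(2k)$. The bounded differences inequality gives $\mathcal E\le\eta k$ except with probability $e^{-k/\log_2^2(2k)}$.

Now fix any $\sigma,\sigma'$. For $0\le l\le\log_2k$, let $\mathcal S_l$ be the union of the dyadic intervals of length $2^l$ that contain some $j$ with $\nu_j<2^l$. Since $\nu$ changes by at most one per step,
$$\{j:\nu_j<2^l\}\subset\mathcal S_l\subset\{j:\nu_j<2^{l+1}\}.$$
It follows that $F_j\le\sum_lI(j\in\mathcal S_l)\le2F_j+2$. Therefore
$$\sum_jN_jF_j\le\sum_lN(\mathcal S_l)\le\eta\sum_l|\mathcal S_l|+\mathcal E\le\eta(2F+3k).\qquad\square$$

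In the *cell experiment*, $\sigma$ is uniform. For each subject in the cell we observe its slot $j_i$, a vector $z_i\sim N(0,I_k)$, and
$$y_i=z_i^Ta_{j_i}(\sigma)+\epsilon_i .\tag{10}$$
The following proof is a second-moment calculation against a Gaussian reference law, a method used for sparse regression by Reeves, Xu and Zadik (2019).

**LEMMA 4:** *Suppose that $b\le k^{2A}$ and that the assumptions of Lemma 3 hold with $\eta=1/\{400(4A+1)\}$. Let $\sigma,\sigma'$ be conditionally independent draws from the posterior in the cell experiment. For $j_0\in[k/4,k/2)$,*
$$\mathrm{pr}(\nu_{j_0}\le k/16)\le C\exp(-ck/\log^2k).$$

*Proof.* Condition on slots satisfying (9), and put $\mathcal B=\{\nu_{j_0}\le k/16\}$. Under $\mathrm{pr}_0$, $\nu_{j_0}$ is hypergeometric with $j_0$ draws and mean $j_0(k-j_0)/k\ge3k/16$. Hoeffding's inequality for sampling without replacement gives $\mathrm{pr}_0(\mathcal B)\le e^{-k/16}$.

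Let $\mathcal L_\sigma(y)=\prod_i\varphi\{y_i-z_i^Ta_{j_i}(\sigma)\}$, and let $\bar{\mathcal L}$ be its prior average. Put $\Lambda=1+b^2k$ and $\mathcal L_0(y)=\prod_i\varphi_{2\Lambda}(y_i)$. The event $\bar{\mathcal L}<e^{-\eta k}\mathcal L_0$ has probability at most $e^{-\eta k}$. Bayes' formula therefore gives
$$\mathrm{pr}(\mathcal B)\le e^{-\eta k}+e^{\eta k}E_0\Big\{I_{\mathcal B}\,E_z\int\frac{\mathcal L_\sigma\mathcal L_{\sigma'}}{\mathcal L_0}\,dy\Big\}.\tag{11}$$

The inner expectation factorizes over subjects. By (6), a subject in slot $j$ contributes
$$\varphi_D(0)\int\frac{\varphi_S}{\varphi_{2\Lambda}}=\Big(\frac{2\Lambda}D\Big)^{1/2}\Big(1-\frac S{2\Lambda}\Big)^{-1/2}\le2\Big(\frac\Lambda D\Big)^{1/2},\qquad D=2(1+b^2\nu_j).$$
If $\nu_j\ge1$, then $\Lambda/D\le k/(2\nu_j)\le e^{F_j}$. If $\nu_j=0$, then $\Lambda/D\le k^{4A+1}=e^{(4A+1)F_j}$. Each factor is thus at most $2e^{(4A+1)F_j/2}$.

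Put $\lambda=(4A+1)\eta=1/400$. By (9), the product of the factors is at most $\exp\{\lambda F+(\eta+3\lambda/2)k\}$. The Cauchy–Schwarz inequality, Jensen's inequality and Lemma 2 give
$$E_0(I_{\mathcal B}e^{\lambda F})\le e^{-k/32}(4e)^{\lambda k}.$$
The second term of (11) is consequently at most $\exp(6\lambda k-k/32)\le e^{-k/64}$. Adding the failure probability from Lemma 3 completes the proof. $\square$

#### A1.3 *Information about the target*

Let $P_\vartheta$ be the law of the data in Section 5, averaged over all permutations. Define
$$\xi_i=\sum_{g\ge2}Z_{gi}\alpha_g(U_i)+\epsilon_i,\qquad\mathcal D=(U_i,Z_{2i},\ldots,Z_{pi})_{i\le n}.$$
Then $Y_i$ is the sum of $\vartheta Z_{*i}I(U_i\in\mathcal U)$, a known function of the covariates, and $\xi_i$. Given $\mathcal D$, the vector $\xi$ is a finite normal mixture. The score for $\vartheta$ is therefore
$$\sum_iZ_{*i}I(U_i\in\mathcal U)E(\epsilon_i\mid\xi,\mathcal D).$$
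The $Z_{*i}$ are standardized and independent of one another and of $(\xi,\mathcal D)$. The Fisher information is thus free of $\vartheta$ and equals
$$\mathcal I_n=n\int_{\mathcal U}\iota(u)\,du,\qquad\iota(u)=E\big[\{E(\epsilon_n\mid\xi,\mathcal D)\}^2\mid U_n=u\big]\le1.\tag{12}$$

We bound $\iota(u)$ through the predictive law of one new observation, a device also used by Reeves and Pfister (2019). Fix $u$ and choose a cell and slot $j_0$ as in (P3). By Jensen's inequality, revealing the permutations of all other cells can only increase $\iota(u)$. By (P1), subtracting the known terms then leaves (10) for the subjects in this cell, and independent noise for all others.

Let $\mu$ be the posterior law of $a_{j_0}(\sigma)$ given the subjects $i<n$ in the cell. The pair $(z_n,\epsilon_n)$ is independent of those data and of $\sigma$. Given those data and $z_n$, the response $y_n$ has density $q_{z_n}$, and the conditional mean of $\epsilon_n$ given $y_n$ is $-q_{z_n}'(y_n)/q_{z_n}(y_n)$. Hence
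$$\iota(u)\le E\mathcal J(q_{z_n}).\tag{13}$$
Lemma 1 applies conditionally on $\mu$, with $\Lambda=1+b^2k$ and $\Delta=2b^2\nu_{j_0}$.

Choose $c_1\in(0,1]$ with $C_1c_1^\rho\le\eta^2/4$, where $\eta$ is as in Lemma 4. Let $k$ be the largest power of two not exceeding $c_1k_n$. There is a constant $K_0$ such that $k_n\ge K_0$ implies all of the following: $k\ge4$, $2+k_n\le k^2$, and the bound in Lemma 4 is at most $1/2$.

Suppose first that $k_n\ge K_0$. Then $k/p\le x_n\to0$, and (P2) and (C4) verify the hypotheses of Lemma 4. By (7), (13) and Jensen's inequality,
$$\iota(u)\le17(1+b^2k)^{1/4}\big\{(2+b^2k/8)^{-5/2}+Ce^{-ck/\log^2k}\big\}^{1/2}.$$
Since $1+b^2k$ is at most polynomial in $k$ and $k\ge c_1k_n/2$, this gives
$$\sup_u\iota(u)\le\frac C{1+b^2k_n}.\tag{14}$$
If $k_n<K_0$, then $b^2k_n$ is bounded by (C4). In that case (14) holds for the family with all boundaries fixed, because $\iota\le1$.

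Next consider a subsequence on which $b^2k_n\ge c_0>0$. We claim that the family can be chosen so that, for some $c_2>0$ depending also on $c_0$,
$$\sup_u\iota(u)\le1-c_2 .\tag{15}$$

If $k_n\ge K_0$, Lemma 4 gives $\Delta\in[b^2k/8,b^2k]$ with probability at least $1/2$. By (8) and (13),
$$1-\iota(u)\ge\frac{b^2k}{16(2+b^2k)^{3/2}}.$$
This proves (15) when $b^2k_n$ is below a sufficiently large constant, and (14) proves it otherwise.

If $k_n<K_0$, then (C4) and $b^2k_n\ge c_0$ keep both $b$ and $k_n$ away from zero and infinity. In particular, $p=k_n/x_n\to\infty$. Use the construction with $k=4$, so that $j_0=1$. By (P2), the cell contains no subject $i<n$ with probability bounded away from zero. On this event the posterior equals the prior, and $\Delta=2b^2$ with probability $3/4$. Inequalities (8) and (13) again give (15).

#### A1.4 *Completion of the proof*

For part (1), (12) and (14) give $\mathcal I_n\le C/R_n^2$. Integrating the score shows that the total variation distance between $P_\vartheta$ and $P_{\vartheta'}$ is at most $|\vartheta-\vartheta'|\mathcal I_n^{1/2}/2$.

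Take $\lceil x^{-1/2}\rceil$ values $\vartheta_l$ with spacing $3xR_n$, starting at the central value. Their range is at most $3x^{1/2}R_n$, which is $o(b)$ by (C2), so they are admissible. The events $\{|\widehat\vartheta-\vartheta_l|\le xR_n\}$ are disjoint. One of them has probability at most $x^{1/2}$ under $P_{\vartheta_1}$, and hence at most $Cx^{1/2}$ under its own law $P_{\vartheta_l}$. That law is an average over parameters in $\Theta_n$ with target value $\vartheta_l$. Part (1) follows.

For part (2), pass to a subsequence on which (15) holds, so that $\mathcal I_n\le(1-c_2)n\omega$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by $(\mathcal I_n+\mathcal I_{\rm prior})^{-1}$. Use the squared-cosine prior on the interval of half-length $M(n\omega)^{-1/2}=o(b)$ about the central value. Its information is $\pi^2n\omega/M^2$.

Apply the inequality to the projection of $\widehat\vartheta$ onto this interval. We obtain
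$$\sup_{\Theta_n}E\min\{n\omega(\widehat\vartheta-\vartheta)^2,4M^2\}\ge\frac1{1-c_2+\pi^2/M^2}.$$
For a large fixed $M$, the right side is a constant greater than one. Property (3) would force the upper limit of the left side to be at most one. This proves part (2).

The final assertion of the theorem holds by the construction in Section 5. $\square$

### A2. Proof of Theorem 2

#### A2.1 *The retained boxes*

Only the case $\vartheta=\theta_{1m}$ needs proof. By (C1), the mean of $\widehat a_Q$ is the average of $\alpha_1$ over $Q$, and its variance is at most $CK_J(1+pb^2)/n_1$. By Chebyshev's inequality and a union bound, all $\widehat a_Q$ are within $b/8$ of their means, except with probability at most $CK_J^2(p+b^{-2})/n_1=o(1)$. Work on this event.

Call a box *mixed* if it meets both blocks. The oscillation bound shows that boxes two or more places below a mixed box lie under the graph, and boxes two or more places above it lie over the graph. Each column therefore has at most two mixed boxes.

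Since $2/J<1/32$, each block contains a whole box. The labelling threshold is consequently within $b/8$ of $(\theta_{11}+\theta_{12})/2$, and every unmixed box is labelled correctly.

A mixed box cannot be retained, because the boxes two places above and below it, if both exist, have different labels. Thus $\widehat{\mathcal U}\subset\mathcal U$. In each column, the boxes contained in $\mathcal U$ are consecutive, and at most four of them are discarded. Including the mixed boxes, the lost volume is at most $6/J$. This proves part (1).

#### A2.2 *The pilot fit*

Write $\|G\|_\tau=\{E\min(G^2,\tau^2)\}^{1/2}$, which satisfies the triangle inequality. Expectations involving $\widehat\alpha$ are taken over a new subject, given the pilot sample. Put
$$e_g=\alpha_g(U)-\widehat\alpha_g(U),\qquad G=\sum_{g=0}^pZ_ge_g,\qquad G_-=G-Z_*e_*,$$
and let $t_\tau=E\{\epsilon^2I(|\epsilon|>\tau/2)\}$.

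**LEMMA 5:** *With probability at least $1-2/n$,*
$$\|G_-\|_\tau^2\le C\Big[p\delta\min(b^2,\tau^2)+\tau^2\Big\{\frac{\log(n|\mathcal F|)}{n_1}\Big\}^{1/2}+t_\tau\Big].\tag{16}$$

*Proof.* Round every boundary to the net and every effect value to the grid. Each boundary then misassigns a set of volume at most $\delta$. Apply Jensen's inequality given $U$, followed by the subadditivity of $\min(\cdot,\tau^2)$. The expected truncated loss of this element of $\mathcal F$ is at most $1+Cp\delta\min(b^2,\tau^2)$.

By Hoeffding's inequality, with probability at least $1-2/n$, every average empirical loss is within $\tau^2\{\log(n|\mathcal F|)/(2n_1)\}^{1/2}$ of its expectation. On this event, $\|\epsilon+G\|_\tau^2-1$ is bounded by the first two terms on the right of (16).

We next show that, for every real $x$,
$$E\min\{(\epsilon+x)^2,\tau^2\}\ge1+\min(x^2,\tau^2)/32-4t_\tau .$$
If $|x|\le\tau/2$, restricting the expectation to $|\epsilon|\le\tau/2$ gives at least $1+x^2-4t_\tau$. If $|x|>\tau/2$, restricting it to $|\epsilon|\le\tau/4$ gives at least $\tau^2/16-1\ge1+\tau^2/32$. Since $\epsilon$ and $G$ are independent, (16) follows with $G$ in place of $G_-$.

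It remains to remove the target's term. Let $Z_*'$ be an independent copy of $Z_*$. Then $G_-+Z_*'e_*$ has the same law as $G$, so
$$\|(Z_*-Z_*')e_*\|_\tau\le2\|G\|_\tau .$$
The Paley–Zygmund inequality gives $\mathrm{pr}(|Z_*-Z_*'|\ge1)\ge1/(2L+6)$, and hence $\|e_*\|_\tau\le C\|G\|_\tau$. Jensen's inequality gives $\|Z_*e_*\|_\tau\le\|e_*\|_\tau$. Therefore $\|G_-\|_\tau\le C\|G\|_\tau$. $\square$

Under tuning (R), $p\delta^{-\rho}=nM^{-\rho}$ and $b/\tau\le x_n^{-1/2}$. Also, $(p/n)\log(1/x_n)\to0$. Thus (4) and (16) give
$$\|G_-\|_\tau^2/\tau^2\le C(M^{-1}+M^{-\rho/2})+o(1).\tag{17}$$

Under tuning (O), the right side of (16) is at most
$$C\Big[M^{2+6/\rho}k_n\min(1,b^2)+M^{-1/2}+M^{5/2}\Big(\frac{\log n+p\log_+b}n\Big)^{1/2}+t_M\Big].$$
Assume $k_n\min(1,b^2)\to0$. For large $n$, $b>1$ then implies $k_n\le1$, that is, $p\le n^{\gamma_0}$. Hence $p\log_+b=o(n)$ by (C2). If $M\to\infty$ slowly enough, we obtain
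$$\|G_-\|_\tau^2=o(1).\tag{18}$$

#### A2.3 *The estimating equation*

Condition on a pilot sample for which part (1) and (16) hold. Put $W=\epsilon+G_-$. Because $\widehat{\mathcal U}\subset\mathcal U$,
$$\Psi(x)=\frac1{n_2}\sum_{i>n_1}I(U_i\in\widehat{\mathcal U})Z_{*i}\psi_\tau\{W_i-Z_{*i}(x-\vartheta)\}.$$
The variable $Z_*$ is centred and independent of $(U,W)$. So $\Psi(\vartheta)$ has mean zero and variance at most $\tau^2/n_2$.

The function $\Psi$ is Lipschitz and nonincreasing. On $|x-\vartheta|<\tau n^{-1/4}/2$, its negative derivative lies almost everywhere between
$$\Gamma_-=\frac1{n_2}\sum_{i>n_1}Z_{*i}^2I\big(U_i\in\widehat{\mathcal U},\,|W_i|\le\tau/2,\,|Z_{*i}|\le n^{1/4}\big)$$
and
$$\Gamma_+=\frac1{n_2}\sum_{i>n_1}Z_{*i}^2I(U_i\in\widehat{\mathcal U}).$$
Independence and the fourth-moment bound give
$$\Gamma_-=\mathrm{pr}(U\in\widehat{\mathcal U},|W|\le\tau/2)+o_p(1),\qquad\Gamma_+=\omega+o_p(1).$$
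Moreover, $\mathrm{pr}(|W|>\tau/2)\le16(1+\|G_-\|_\tau^2)/\tau^2$.

Under tuning (R), (17) makes this probability at most $1/64$ for a large constant $M$ and all large $n$. Hence $\Gamma_-\ge1/64-o_p(1)$. Since $\Psi(\vartheta)=O_p(\tau n^{-1/2})$, all roots lie in the interval above with probability tending to one. They satisfy
$$\widehat\vartheta-\vartheta=\Psi(\vartheta)/\Gamma\quad\text{for some }\Gamma\in[\Gamma_-,\Gamma_+].\tag{19}$$
As $\tau n^{-1/2}=MR_n$, part (2) follows.

Under tuning (O), (18) gives $\Gamma_\pm=\omega+o_p(1)$, and (19) holds in the same way. In addition,
$$E\big\{I(U\in\widehat{\mathcal U})\psi_\tau(W)-I(U\in\mathcal U)\epsilon\big\}^2\le3\big(4\|G_-\|_\tau^2+t_\tau+6/J\big)\to0 .$$
Multiplying this difference by the independent centred variable $Z_*$ gives conditionally independent summands with mean zero and vanishing variance. Therefore
$$n_2^{1/2}\Psi(\vartheta)=n_2^{-1/2}\sum_{i>n_1}I(U_i\in\mathcal U)Z_{*i}\epsilon_i+o_p(1).$$
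Since $n_1=o(n)$, this and (19) give the expansion in part (3). The variables $Z_*^2\epsilon^2$ are uniformly integrable under (C1), so the Lindeberg theorem gives (3). $\square$

### A3. Proof of Corollary 1

The first assertion of part (1) combines Theorems 1 and 2. For fixed $b$, use $k_n/n=(p/n)^{(s+r-1)/(r-1)}$ and $k_n^\rho=p^{1/\gamma_0}/n$.

In part (2), $k_n\asymp n^{(\gamma-\gamma_0)/(1-\gamma_0)}$. If $\gamma>\gamma_0$, then (C4) holds for a suitable $A$, and part (1) applies. If $\gamma<\gamma_0$, Theorem 2(3) gives the rate $n^{-1/2}$. The argument of Section A1.4, with fixed boundaries and $\mathcal I_n\le n$, shows that this rate cannot be improved. $\square$

## References

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics* **45**, 615–646.

Chen, L., Chen, X., Guo, X., and Li, Y. Subgroup identification and membership prediction. Manuscript submitted to *Biometrics*.

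Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Guay-Paquet, M. and Petersen, T. K. (2014). The generating function for total displacement. arXiv:1404.4674.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* **35**, 73–101.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lee, Y. and Wang, Y. (2023). Threshold regression with nonparametric sample splitting. *Journal of Econometrics* **235**, 816–842. arXiv:1905.13140.

Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: Estimation theory and applications in subgroup identification. *Statistics in Medicine* **40**, 3440–3459.

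Lions, P.-L. and Villani, C. (1995). Régularité optimale de racines carrées. *Comptes Rendus de l'Académie des Sciences, Série I* **321**, 1537–1541.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Annals of Statistics* **23**, 502–524.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Mathematical Journal* **102**, 193–251.

Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. *IEEE International Symposium on Information Theory*. arXiv:1612.09252.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* **65**, 2252–2283.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

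Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* **3**, 1305–1321.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
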